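# Time Scaling in Learning Peaked Distributions over a Large Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax layer trained with cross-entropy on a peaked target is predicted to have loss $L\propto\tau^{-1/3}$ at time $\tau$. The prediction assumes that the student stays proportional to the teacher. We remove this assumption and determine the loss of gradient flow, up to a factor $1+o(1)$, as the vocabulary size $n$ and the width $m$ grow with $\ln n\ll m\le n$. The curve follows from one scalar equation driven by the class frequencies. For a Gaussian teacher, $L\sim(\pi^4n\ln n/(216\tau))^{1/3}$ throughout the intermediate regime if $m$ exceeds $(\ln n)^2/\ln\ln n$ by a constant factor. This threshold is sharp. Below it, there are time windows in which the student is asymptotically orthogonal to the teacher and the exponent is smaller than $1/3$. For shifted Zipf frequencies with exponent $\gamma>1$, the time exponent is $(\gamma-1)/(3\gamma-1)$.

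## 1 Introduction

The loss of a language model falls roughly as a power of the amount of training (Kaplan et al., 2020; Hoffmann et al., 2022). Liu et al. (2026a) proposed that the output layer is enough to produce this behavior. In their toy model, a student whose weight is a multiple $\beta$ of the teacher's direction has loss proportional to $1/\beta$. If training changes only $\beta$, then $\beta\propto\tau^{1/3}$. Their main theoretical result is the resulting law $L\propto\tau^{-1/3}$, for $\beta$ large but far below the teacher's own scale.

That derivation uses the *aligned student ansatz*, which requires every row of the student to grow at the same relative rate. With a large vocabulary, however, some classes are much rarer than others, and their rows receive little gradient.

> **Q: What does gradient flow do without the ansatz?**
> When the vocabulary is large, what is the loss curve, and for which teachers is its exponent $1/3$?

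We show that the frequent classes share one inverse temperature while the rare classes lag behind. Each class that catches up adds to the number of rows that must grow together. This slows the common growth and can change the exponent.

Section 2 defines the model and Section 3 gives its loss curve. Section 4 evaluates the curve for Gaussian and Zipf teachers. Sections 5 and 6 cover earlier work and limitations. The appendices contain all proofs.

> **Contributions**
> - We find the asymptotic weights and loss of the full gradient flow, for soft or hard targets, with no ansatz.
> - We prove the one-third law with its exact coefficient for the Gaussian teacher, and locate the sharp width threshold for its validity.
> - We show that every exponent in $(0,1/3)$ also occurs in the same model, and we compute the exponent for shifted Zipf frequencies.

## 2 Toy Model

We use the teacher–student model of Liu et al. (2026a). The input is $x\sim N(0,I_m)$. For matrices $A,W\in\mathbb R^{n\times m}$ with rows $a_i,w_i$, the teacher and student output
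$$p(x)=\operatorname{Softmax}(\beta^*Ax),\qquad q(x)=\operatorname{Softmax}(Wx).$$
We allow $\beta^*=\infty$, which gives hard labels. Writing $\langle\cdot\rangle_x$ for the input average, the loss and dynamics are
$$L(W)=\langle \mathrm{KL}(p\|q)\rangle_x,\qquad \dot W=-\nabla L(W),\qquad W(0)=0. \tag{1}$$
We abbreviate $L(W(\tau))$ to $L(\tau)$.

**Assumption T.** We have $\ln n\ll m\le n$. The directions $a_i/|a_i|$ are independent and uniform on the sphere. The lengths $R_i=|a_i|$ are deterministic, with $\max_i|R_i-1|\to0$.

The *Gaussian teacher* of Liu et al. has i.i.d. $N(0,1/m)$ entries. It is covered by conditioning on the lengths. Although the lengths are close to one, they can make the class frequencies very unequal.

> **Key concepts**
> - The frequency $f_i$ is the probability, over the input and the directions, that class $i$ has the largest teacher logit.
> - The relevant constants are $c_0=\sqrt{2\ln n}$, $\kappa=\pi^2/12$ and $c_2=\kappa c_0$.
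> - The intermediate regime is $c_0\ll\beta\ll\beta^*$, where $\beta$ is the student inverse temperature defined in Section 3.

All limits are as $n\to\infty$, and $m,\beta^*,\tau$ may depend on $n$. We write $u\ll v$ for $u/v\to0$, $u\sim v$ for $u/v\to1$, and $u\asymp v$ for equality up to constant factors. Limits of random quantities hold in probability over the teacher. The symbols $\mathbb E,\mathbb P$ average over both input and directions. Matrix norms and dot products are Frobenius.

## 3 Toy Model Analysis

The following picture motivates the result. Examples of class $i$ pull on $w_i$ with force about $c_0f_ia_i$. While this row is shorter than the leading rows, it rarely produces the largest logit, so nothing opposes the force. Once it catches up, it moves with them. We therefore define the *reduced dynamics*
$$\beta_i(\tau)=\min\{\beta(\tau),\,c_0f_i\tau\},\qquad \frac{d}{d\tau}\sum_{i=1}^n\beta_i=\frac{c_2}{\beta^2}. \tag{2}$$
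Lemma 1 constructs the solution. When all classes have caught up, (2) becomes the aligned equation $n\dot\beta=c_2/\beta^2$. Let $V(\tau)$ be the matrix with rows $\beta_i(\tau)a_i$, and put
$$\mathcal L(\tau)=\frac{c_2}{\beta}+c_0\sum_i f_i(\beta-\beta_i). \tag{3}$$
The two terms are the costs of soft decision boundaries and of lagging classes.

> **Result 1: The loss curve of gradient flow**
>
> **Theorem 1.** Under Assumption T, let $\tau$ satisfy $c_0\ll\beta(\tau)\ll\beta^*$. Then the solution of (1) satisfies
> $$L(\tau)\sim\mathcal L(\tau),\qquad \|W(\tau)-V(\tau)\|^2\ll\tau\mathcal L(\tau).$$

The main step is to replace the low-temperature expansion, which concerns one direction in weight space, by a bound for all accurate students. Let $S$ be the teacher's entropy averaged over inputs. Split the cross-entropy as $C=L+S=B+M$, where
$$\Psi(W)=\langle\max_j w_j\cdot x\rangle_x,\qquad B(W)=\Big\langle\ln\sum_je^{w_j\cdot x}\Big\rangle_x-\Psi(W),$$
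$$M(W)=\Psi(W)-\Big\langle\sum_jp_j\,w_j\cdot x\Big\rangle_x.$$
All three quantities are nonnegative. A Gaussian perimeter argument shows that every student with small cross-entropy obeys $B\Psi\ge(1-o(1))c_0c_2$. A second argument shows that $M$ is large unless the rows keep up with $\Psi$. Together they give an affine lower bound on $C$ that is tight at $V(\tau)$. Convexity then forces the flow to track $V$ (Appendix A).

To read off the exponent, define
$$\phi=\frac{\beta}{c_0\tau},\qquad J(u)=\sum_i\min\{u,f_i\}.$$
The classes that have caught up are those with $f_i\ge\phi$. By Lemma 1(a), at every time,
$$\kappa\le(c_0\tau)^2\phi^2J(\phi)\le3\kappa. \tag{4}$$
Since $u^2J(u)$ is increasing, (4) locates $\phi$ up to a constant factor.

> **Result 2: The exponent depends on the frequencies near $\phi$**
>
> **Theorem 2.** In the setting of Theorem 1, suppose that $J(\lambda\phi)/J(\phi)\to\lambda^{1-\theta}$ for every fixed $\lambda>0$, where $\theta\in[0,1)$. Put
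> $$\alpha=\frac{1-\theta}{3-\theta},\qquad d_\theta=1+\frac{\theta(3-\theta)}{(1+\theta)(2-\theta)}.$$
> Then, for every fixed $\lambda>0$,
> $$\frac{L(\lambda\tau)}{L(\tau)}\to\lambda^{-\alpha},\qquad L(\tau)\sim\frac{d_\theta c_2}{\beta},\qquad \beta^2J(\phi)\to\frac{\kappa}{1-2\alpha}.$$

The exponent is $1/3$ exactly when $\theta=0$. This happens, for example, once almost all classes have caught up.

## 4 Gaussian and Zipf Teachers

For the Gaussian teacher, the spread of the log-frequencies is governed by
$$\Lambda=\frac{(\ln n)^2}{m}.$$
We measure time by $s_n=\Lambda^{-1}\ln(c_0\tau/n)$.

> **Result 3: The range of the one-third law**
>
> **Theorem 3.** Take the Gaussian teacher with $\ln n\ll m\le n$.
>
> **(a)** Suppose $n\ln n\ll\tau\ll n\beta^{*3}/c_0$ and $\liminf s_n>3/2$. Then
> $$L(\tau)\sim\frac{\pi^{4/3}}6\Big(\frac{n\ln n}{\tau}\Big)^{1/3}.$$
> Moreover, $\beta\sim(3c_2\tau/n)^{1/3}$ and $\|W(\tau)-\beta A\|\ll\|\beta A\|$.
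>
> **(b)** Fix $\nu\in(0,1)$. Suppose $\liminf\nu^2\Lambda/\ln\ln n>1$, $\beta^*\ge e^\Lambda$, and $s_n\to\nu^2/2+2\nu-1$. Then $\tau$ lies in the intermediate regime, and for every fixed $\lambda>0$,
> $$L(\tau)=c_0e^{-(\nu^2/2+o(1))\Lambda}\to0,\qquad \frac{L(\lambda\tau)}{L(\tau)}\to\lambda^{-\nu/(2+\nu)},\qquad \frac{W(\tau)\cdot A}{\|W(\tau)\|\|A\|}\to0.$$

The two parts give a sharp threshold at
$$m_c=\frac{(\ln n)^2}{\ln\ln n}.$$
Fix $c\in(0,1)$. If $m\ge(1+c)m_c$, then $\tau\gg n\ln n$ already implies $\liminf s_n>3/2$. The student is then aligned, and the one-third law holds, throughout the intermediate regime.

If $m\le(1-c)m_c$ and $\beta^*\ge e^\Lambda$, part (b) applies for all $\nu$ close to one. Both alignment and the exponent $1/3$ then fail at some times $\tau\gg n\ln n$. If $\ln n\ll m\ll m_c$, every $\nu\in(0,1)$ is allowed. A single run then passes through every exponent in $(0,1/3)$, each persisting over arbitrarily many decades as $n$ grows.

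Unequal frequencies can also change the exponent in a wide model.

> **Result 4: Zipf frequencies**
>
> **Theorem 4.** Fix $\gamma>1$, and let $k_0=n^{1-o(1)}$ with $k_0\ll n$. For any $\ln n\ll m\le n$, there are lengths satisfying Assumption T for which $f_k$ is proportional to $(k+k_0)^{-\gamma}$, up to a uniform factor $1+o(1)$. For any such teacher, put $\alpha=(\gamma-1)/(3\gamma-1)$. If
> $$c_0\ll(c_0\tau/k_0)^\alpha\ll\min\{\beta^*,(n/k_0)^{(\gamma-1)/2}\},$$
> then
> $$L(\tau)\sim d_{1/\gamma}\,c_2\Big(\frac{\gamma(1-2\alpha)}{\kappa}\Big)^{(1-\alpha)/2}\Big(\frac{k_0}{(\gamma-1)c_0\tau}\Big)^{\alpha}.$$

The window is nonempty, for example, when $k_0=ne^{-\sqrt{\ln n}}$ and $\beta^*=\infty$.

## 5 Related Works

Liu et al. (2026a) introduced the model, the low-temperature expansion and the aligned dynamics. They argued that the exponent is $1/3$ when the target is peaked and the gap between the top two logits has positive density at zero. Theorem 3(a) proves their prediction without the ansatz. Theorems 3(b) and 4 show that those two conditions do not determine the exponent when the vocabulary grows. Liu et al. (2026b) extend the $1/\beta$ law to other losses, assuming alignment, and Lee et al. (2026) study its dependence on the optimizer. Liu and Gore (2026) ask what determines the coefficient and where the universality class ends. Our theorems answer both questions for this model.

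The closest analysis without exact alignment is that of Kühn et al. (2026). They derive the one-third law, with its coefficient, for online SGD. Their theory has a fixed number of classes, an orthonormal teacher, hard labels and permutation symmetry, and takes the width to infinity first. The large-vocabulary limit of their noiseless coefficient agrees with Theorem 3(a). They also discuss masking of the exponent in a Zipf model. Our theorems concern a joint limit with at least as many classes as dimensions, unequal frequencies and possibly soft targets. Unlike theirs, they do not include gradient noise.

Learning in order of frequency underlies the scaling theories of Hutter (2021) and Michaud et al. (2023). Tsiolis et al. (2026) prove it for multiclass logistic regression on mixtures with orthonormal means, where Zipf frequencies give the exponent $1-1/\gamma$. Here the classes share boundaries and must therefore share a temperature. The resulting exponent is smaller than both $1-1/\gamma$ and $1/3$.

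Our proof uses classical tools: Poisson limits for extreme logits, as in the random energy model (Derrida, 1981), the inequalities of Prékopa (1973) and Ledoux (1994), and the evolution inequality for convex gradient flows (Brezis, 1973). Bounding a product of two energies by a squared perimeter is an idea from the theory of phase transitions (Modica, 1987).

## 6 Discussion

The relation $L\asymp c_2/\beta$ holds throughout the intermediate regime for every teacher considered here. The time exponent depends in addition on how many rows have to grow. If that number is stable, the exponent is $1/3$. If it increases as a power of time, the exponent is smaller.

The results are asymptotic, and we give no convergence rates. They do not contradict a one-third law at sufficiently late times for a fixed vocabulary. They do not cover $\beta\asymp c_0$, $\beta\asymp\beta^*$, stochastic gradients or adaptive optimizers. Assumption T forces $f_i=n^{-1+o(1)}$, which is why Theorem 4 has a shift $k_0$. An unshifted Zipf law remains open, as does the Gaussian teacher with $m=O(\ln n)$. We make no empirical claim about trained language models.

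## Appendix A: Theoretical Analysis

We use four standard facts.

- **Prékopa's theorem.** Marginals of log-concave functions are log-concave.
- **Ledoux's inequality.** Let $x,x'$ be independent standard Gaussian vectors and $x_\omega=x\cos\omega+x'\sin\omega$, with $0<\omega<\pi/2$. For a polyhedron $P$, we have $\Pr(x\in P,\ x_\omega\notin P)\le\omega\operatorname{Per}(P)/\sqrt{2\pi}$. Here $\operatorname{Per}(P)$ is the integral of the Gaussian density over $\partial P$.
- **Spherical caps.** The cosine between two independent uniform directions exceeds $r$ in absolute value with probability at most $2e^{-mr^2/2}$.
- **Small Gaussian norms.** The variable $\xi=|x|/\sqrt m$ satisfies $\mathbb P(\xi<r)\le(\sqrt e\,r)^m$.

Call a quantity *negligible* if it is $O(n^{-k})$ for every $k$. Since $m\gg\ln n$, the probability of $\xi<1/2$ is negligible.

### A.1 Reduced Dynamics

Order the classes so that $f_1\ge\dots\ge f_n$. Put $\Sigma=\sum_i\beta_i$ and $\ell=c_2/\beta$. At breakpoints, derivatives are right derivatives.

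**Lemma 1.** Equation (2) has a continuous, piecewise smooth solution with $\beta(0)=\sqrt\kappa$, for which $\beta$ is nondecreasing and $\beta/\tau$ is nonincreasing. For $0<\eta\le1$, it satisfies:

(a) $c_2\tau/\beta^2\le\Sigma\le3c_2\tau/\beta^2$ and $\Sigma(\eta\tau)\le\eta^{1/3}\Sigma(\tau)$.

(b) The numbers $\vartheta_i=\dot\beta_i/(c_0f_i)$ lie in $[0,1]$, with $\sum_if_i\vartheta_i=\kappa/\beta^2$ and $\max_i\vartheta_i\le3\kappa/(nf_n\beta^2)$.

(c) $\sum_i\beta_i^2\le3\tau\ell$, $\ \sum_i\dot\beta_i^2\le\ell/\tau$, and $\mathcal L+\sum_i\beta_i\dot\beta_i=2\ell$. In particular, $\ell\le\mathcal L\le2\ell$.

(d) $\eta\tau\,\ell(\eta\tau)\le3\eta^{1/3}\tau\ell(\tau)$ and $\int_0^\tau\ell\le3\tau\ell(\tau)$.

*Proof.* Keep $\beta=\sqrt\kappa$ until $c_0f_1\tau$ reaches this value. Stage $k\ge1$ starts when $c_0f_k\tau$ reaches $\beta$, and during it we solve
$$k\dot\beta=c_2/\beta^2-c_0\sum_{i>k}f_i.$$
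We claim that $0<\dot\beta\le c_0f_k$ at the start of stage $k$. For $k=1$ the upper bound is an equality. If the claim holds for $k$, then $\beta$ is increasing and concave during that stage, so $\dot\beta\le\beta/\tau\le c_0f_k$. At the end of the stage, $\beta/\tau=c_0f_{k+1}$. The new slope is $(k\dot\beta+c_0f_{k+1})/(k+1)$, which proves the claim for $k+1$. This constructs the solution and gives
$$0\le\dot\beta_i\le\min\{c_0f_i,\beta/\tau\}.$$

Since $\dot\Sigma=c_2/\beta^2$ is nonincreasing, $\Sigma$ is concave. The ratio $\Sigma/\beta=\sum_i\min\{1,c_0f_i\tau/\beta\}$ is nondecreasing. As $(\Sigma^3)'=3c_2(\Sigma/\beta)^2$, the function $\Sigma^3$ is convex. With $\Sigma(0)=0$, these two facts give (a).

For the last bound in (b), use $\Sigma\ge n\min\{\beta,c_0f_n\tau\}$ to get
$$\vartheta_i\le\min\{1,\beta/(c_0f_n\tau)\}\le\Sigma/(nc_0f_n\tau),$$
and apply (a). For (c), use $\sum_i\beta_i^2\le\beta\Sigma$, $\ \sum_i\dot\beta_i^2\le\beta\dot\Sigma/\tau$, and $c_0f_i(\beta-\beta_i)=\dot\beta_i(\beta-\beta_i)$. Part (d) follows from (a), using $\tau\ell\le\beta\Sigma\le3\tau\ell$ and $\ell=\beta\dot\Sigma$. ∎

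### A.2 The Largest Teacher Logits

Write $a_i\cdot x=\xi z_i$. Under $\mathbb P$, the scores $z_i$ are independent of each other and of $\xi$. Let $y,y'$ index the largest and second largest scores.

The variable $z_i/R_i$ has the log-concave density proportional to $(1-z^2/m)_+^{(m-3)/2}$. Denote its upper tail by $Q$. The logarithmic derivative of this density is $-(1+o(1))z$, uniformly for $|z|\le3c_0$. Integrating, and using log-concavity beyond that range, gives
$$Q(rc_0)=n^{-r^2+o(1)},\qquad -(\ln Q)'(rc_0)\sim rc_0, \tag{5}$$
uniformly for $1/4\le r\le2$. Define $z_0$ by $\sum_iQ(z_0/R_i)=1$.

**Lemma 2.** The following hold uniformly in $i\ne j$.

(a) $z_0\sim c_0$ and $f_i\sim Q(z_0/R_i)=n^{-1+o(1)}$.

(b) Given $y=i$, the variable $c_0(z_y-z_{y'})$ converges in law to a standard exponential.

(c) If $\beta^*\gg c_0$, then for $k\in\{i,j\}$,
$$\mathbb E[p_i\mathbf 1_{y=i,\,y'=j}\,a_k\cdot x]\sim c_0f_if_j,\qquad \mathbb E[p_j\,a_j\cdot x]\sim c_0f_j.$$

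(d) If $\beta\gg c_0$, then $\mathbb EB(\beta A)\le(1+o(1))c_2/\beta$. If $\beta^*\gg c_0$, then $\mathbb ES=O(c_2/\beta^*)$.

*Proof.* Put $f_i^0=Q(z_0/R_i)$ and $v_i=c_0(z_i-z_0)$. By (5), $z_0\sim c_0$ and $f_i^0=n^{-1+o(1)}$. Both the density and the upper tail of $v_i$ are $(1+o(1))f_i^0e^{-v}$, locally uniformly in $v$. By log-concavity, the density is at most $2f_i^0e^{-v+|v|/4}$ everywhere.

Consider the density of $(v_i,v_j)$ on the event $\{y=i,y'=j\}$, divided by $f_i^0f_j^0$. It converges pointwise to the probability density
$$e^{-v-v'}\exp(-e^{-v'})\mathbf 1_{v>v'}. \tag{6}$$
For $-c_0^2/2\le v'\le0$, (5) gives
$$\mathbb P(v_k\le v'\text{ for all }k\ne i,j)\le\exp(-e^{|v'|/3}/2).$$
The same bound shows that $v'<-c_0^2/2$ has negligible probability, and the scores are $O(\sqrt m)$. Dominated convergence therefore gives convergence to (6) in $L^1$ with weight $1+|v|+|v'|$. Summing over $j$ proves (a) and (b).

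By Prékopa's theorem, $u\mapsto\mathbb P(z_j-\max_{k\ne j}z_k\ge u)$ is log-concave on $\mathbb R$. Its values at $0$ and $1/c_0$ are $f_j$ and $(e^{-1}+o(1))f_j$. Extrapolating this chord to the left gives a number $h\sim c_0$ such that
$$\mathbb P(0<z_y-z_j\le u)\le f_j(e^{hu}-1)\quad\text{for all }j\text{ and all }u>0. \tag{7}$$

For (c), condition on $y=i$, $y'=j$, on $\xi\ge1/2$, and on $(v_i,v_j)=(v,v')$ in a compact subset of $\{v>v'\}$. Once $\beta^*\ge4c_0$,
$$1-p_i\le e^{-\beta^*(v-v')/(2c_0)}\Big(1+\sum_{k\ne i,j}e^{-2(v'-v_k)}\Big).$$
The sum has bounded conditional mean, by the density bound. Thus $p_i\to1$ in probability given $\{y=i,y'=j\}$. The first formula follows from (6) and $a_k\cdot x=\xi(z_0+v_k/c_0)$.

Summing that formula gives $\mathbb E[p_j\mathbf 1_{y=j}\,a_j\cdot x]\sim c_0f_j$. By (7),
$$\mathbb E[p_j\mathbf 1_{y\ne j,\ \xi\ge1/2}]\le f_j\int_0^\infty he^{hu-\beta^*u/2}\,du=o(f_j).$$
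The events $\xi<1/2$ and $|a_j\cdot x|>2c_0$ contribute $O(n^{-3})$ to $\mathbb E[p_j|a_j\cdot x|]$. This proves the second formula.

For (d), define the decreasing function
$$K(\lambda)=\int_0^\infty e^{-\lambda u}\ln(1+e^{-u})\,du\quad(\lambda>-1),\qquad K(0)=\kappa.$$
The integrand of $B(\beta A)$ is at most $\sum_{j\ne y}\ln(1+e^{-\beta\xi(z_y-z_j)})$. By (7), its mean given $\xi\ge2h/\beta$ is at most
$$\frac h{\beta\xi}K\Big(-\frac h{\beta\xi}\Big).$$
Since $\xi^{-1}\to1$ in $L^1$, this part contributes at most $(1+o(1))c_2/\beta$. The event $\xi<2h/\beta$ contributes at most $(2\sqrt e\,h/\beta)^m\ln n=o(c_2/\beta)$. Finally, the entropy of $p$ is at most $2\ln\sum_i\sqrt{p_i}$, so $S\le2B(\beta^*A/2)$. ∎

### A.3 Self-Averaging

Assume from now on that $\beta^*\gg c_0$, and put $u_0=\sqrt{0.9}\,c_0$. Call a function $F(z,\xi)$ with $|F|\le1$ *local* if it is within $L^2(\mathbb P)$-distance $n^{-2}$ of a function $\tilde F$, with $|\tilde F|\le1$, that depends on $z$ only through the truncated scores $\max\{z_k,u_0\}$. Call it *local at $j$* if $\tilde F$ can also be chosen to vanish when $z_j\le u_0$.

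Outside an event of negligible probability, $z_{y'}>0.99c_0$ and $\xi\ge1/2$. In that case truncation preserves $y$, $y'$ and their scores. It changes $p$ by at most $2ne^{-0.02\beta^*c_0}$ in $\ell^1$, which is negligible. Hence functions of $\xi$ and $z_y-z_{y'}$ that are bounded by one are local. For any constants $r_i\in[0,1]$, the functions
$$p_j,\qquad r_yp_y\mathbf 1_{y=j},\qquad r_yp_y\mathbf 1_{y'=j}$$
are local at $j$.

**Lemma 3.** If $F$ is local, then $\operatorname{Var}\langle F\rangle_x\to0$. If $F$ is local at $j$, then
$$\mathbb E\,\big|\langle Fx\rangle_x-R_j^{-2}\,\mathbb E[F\,a_j\cdot x]\,a_j\big|^2\le n^{-2.1+o(1)}.$$
Both estimates are uniform in $F$ and $j$.

*Proof.* Rotation invariance gives $\mathbb E[Fx\mid a_j]=R_j^{-2}\mathbb E[F\,a_j\cdot x]a_j$. Bessel's inequality gives $|\langle(F-\tilde F)x\rangle_x|^2\le\langle(F-\tilde F)^2\rangle_x$. We may therefore take $F=\tilde F$.

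Let $x,x'$ be independent inputs, with scores $z,z'$ and function values $F,F'$. Except with probability $2n^{-8}$, their cosine $\rho$ satisfies $|\rho|\le4\sqrt{\ln n/m}=o(1)$. Fix such a pair. By (5),
$$\mathbb P(z_k>u_0)=n^{-0.9+o(1)},\qquad \mathbb P(z_k>u_0,\ z_k'>u_0)\le Q\Big(\frac{2u_0}{R_k\sqrt{2+2\rho}}\Big)=n^{-1.8+o(1)}.$$
The law of the two truncated scores of row $k$ is thus within total variation $n^{-1.8+o(1)}$ of the product of its marginals. The rows are independent, so the covariance of $F$ and $F'$ over the rows is at most $n^{-0.8+o(1)}$ in absolute value. This proves the first claim.

The same covariance bound holds given $a_j$. If $F$ is local at $j$, this conditional covariance vanishes unless $z_j,z_j'>u_0$. The quantity in the second claim equals
$$\mathbb E\big[(x\cdot x')\operatorname{Cov}(F,F'\mid x,x',a_j)\big].$$
It is therefore at most $4\sqrt{m\ln n}\;n^{-0.8-1.8+o(1)}+O(mn^{-8})$. Now use $m\le n$. ∎

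### A.4 Low-Temperature Bounds for Arbitrary Students

Let $\hat y(x)$ be the student's top class, with ties broken by the smallest index. The next inequality does not involve the teacher.

**Lemma 4.** For every $W$, $\lambda>0$ and $0<\omega<\pi/2$,
$$\Pr\big(\hat y(x)\ne\hat y(x_\omega)\big)\le\frac{B(W)}{\lambda K(\lambda)}+\omega\sqrt{\frac{B(W)\Psi(W)}{\pi K(\lambda)}}.$$

*Proof.* Up to null sets, the decision regions are polyhedral cones $P_i$, one for each vertex $w_i$ of the convex hull of the rows. Let $\mu_i>0$ be the Gaussian measure of $P_i$. Let $\Gamma_{ij}$ be the Gaussian surface measure of $P_i\cap P_j$, which is normal to $w_i-w_j$. The Gaussian divergence theorem gives
$$\Psi=\sum_{i<j}\Gamma_{ij}|w_i-w_j|.$$
Put $h_i=\mu_i^{-1}\sum_{j\ne i}\Gamma_{ij}/|w_i-w_j|$, and let
$$\mu_i(u)=\Pr\big((w_i-w_k)\cdot x\ge u\text{ for all }k\ne i\big).$$
Raising $u$ from zero removes a layer of thickness at least $u/|w_i-w_j|$ along each facet. Hence
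$$\liminf_{u\downarrow0}\frac{\mu_i-\mu_i(u)}u\ge\mu_ih_i.$$
By Prékopa's theorem $\mu_i(u)$ is log-concave, so $\mu_i(u)\le\mu_ie^{-h_iu}$ for all $u\ge0$.

Let $\Delta$ be the gap between the student's two largest logits. Given $x\in P_i$, it is stochastically dominated by an exponential variable of rate $h_i$. Therefore
$$B\ge\langle\ln(1+e^{-\Delta})\rangle_x\ge\sum_i\mu_ih_iK(h_i).$$
The function $K(h)$ decreases and $hK(h)$ increases, so
$$\sum_{h_i>\lambda}\mu_i\le\frac B{\lambda K(\lambda)},\qquad \sum_{h_i\le\lambda}\mu_ih_i\le\frac B{K(\lambda)}.$$
By Cauchy–Schwarz, the regions with $h_i\le\lambda$ have total perimeter at most $\sqrt{2\Psi B/K(\lambda)}$. Apply Ledoux's inequality to these regions, and bound the contribution of the others by their measure. ∎

**Lemma 5.** For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, with probability tending to one, every $W$ with $C(W)\le\delta$ satisfies
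$$B(W)\Psi(W)\ge(1-\varepsilon)\kappa c_0^2.$$

*Proof.* Fix a small $\eta>0$ and put $\omega=\eta/c_0$. By the cap bound, $\min_{i\ne j}|a_i-a_j|\ge\sqrt2-o(1)$ with probability tending to one. Given $x$, the teacher's second class overtakes its first at $x_\omega$ with probability
$$\bar\Phi\big(\xi(z_y-z_{y'})\cot\omega/|a_y-a_{y'}|\big),$$
where $\bar\Phi$ is the standard normal tail. Lemmas 2(b) and 3 now give, with probability tending to one over the teacher,
$$\Pr\big(y(x)\ne y(x_\omega)\big)\ge\int_0^\infty e^{-u}\bar\Phi\Big(\frac u{\sqrt2\eta}\Big)du-o(1)=\frac\eta{\sqrt\pi}(1-O(\eta))-o(1).$$

Draw a label $Y$ from $p(x)$. If $Y\ne\hat y$, then $q_Y\le1/2$, so $\Pr(Y\ne\hat y)\le C/\ln2$. Also $\Pr(Y\ne y)\le S\le C$. Thus $\Pr(\hat y\ne y)\le3\delta$. Since $B\le\delta$, Lemma 4 with $\lambda=\eta$ yields
$$\frac\eta{\sqrt\pi}(1-O(\eta))-6\delta-\frac\delta{\eta K(\eta)}-o(1)\le\frac\eta{c_0}\sqrt{\frac{B\Psi}{\pi K(\eta)}}.$$
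Choose $\eta$ small and then $\delta$ small. ∎

The next two lemmas concern a time $t$ with $c_0\ll\beta(t)\ll\beta^*$. All reduced quantities are evaluated at $t$, and $g=\kappa/\beta^2$.

**Lemma 6.** Fix $\varepsilon\in(0,1)$. For large $n$ there is a random matrix $E_t$, with $\mathbb E\|E_t\|^2=o(\ell/t)$, such that every $W$ whose rows sum to zero satisfies
$$(1+g)M(W)\ge(1-\varepsilon)g\Psi(W)-(\dot V+E_t)\cdot W.$$

*Proof.* Put $D=\vartheta_yp_y$. Because the rows sum to zero, $\max_kw_k\cdot x\ge0$. For any constants $r_j\in[0,1]$, it follows that
$$M\ge\big\langle D\,(\max_kw_k\cdot x-w_y\cdot x)\big\rangle_x\ge\big\langle D\,(r_{y'}w_{y'}-w_y)\cdot x\big\rangle_x.$$
Subtract $(1-\varepsilon)g$ times the identity $\Psi-M=\langle\sum_jp_jw_j\cdot x\rangle_x$. Since $M\ge0$, we obtain
$$(1+g)M-(1-\varepsilon)g\Psi\ge\sum_jw_j\cdot\langle F_jx\rangle_x,$$
where
$$F_j=r_jD\mathbf 1_{y'=j}-(1-\varepsilon)gp_j-D\mathbf 1_{y=j}.$$

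Lemmas 1(b) and 2(a) give $\sum_if_i\vartheta_i=g$ and $\max_i\vartheta_i\le n^{o(1)}g$. By Lemma 2(c), uniformly in $j$,
$$\mathbb E[D\mathbf 1_{y'=j}\,a_j\cdot x]\sim gc_0f_j,\qquad \mathbb E[p_j\,a_j\cdot x]\sim c_0f_j,\qquad \mathbb E[D\mathbf 1_{y=j}\,a_j\cdot x]=(1+o(1))\dot\beta_j.$$
Choose $r_j=1-\varepsilon+o(1)$ so that the first two terms of $F_j$ cancel exactly in $\mathbb E[F_j\,a_j\cdot x]$.

Define the $j$th row of $E_t$ to be $-\langle F_jx\rangle_x-\dot\beta_ja_j$. Each $F_j$ is a combination of three functions local at $j$, with coefficients at most $n^{o(1)}g$. Lemma 3 gives
$$\mathbb E\|E_t\|^2\le o\Big(\sum_j\dot\beta_j^2\Big)+n^{-1.1+o(1)}g^2.$$
Finally, $c_0^2g^2/n=(\sum_j\dot\beta_j)^2/n\le\sum_j\dot\beta_j^2\le\ell/t$. ∎

**Lemma 7.** $\mathbb EC(V(t))\le(1+o(1))\mathcal L(t)$.

*Proof.* Given $x$, the variables $a_i\cdot x$ are independent and symmetric. Hence $\mathbb E\ln\sum_ie^{\beta_ia_i\cdot x}$ is convex and even in each $\beta_i$, and it cannot decrease when $\beta_i$ is raised to $\beta$. Therefore
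$$\mathbb EC(V)\le\mathbb EC(\beta A)+\sum_i(\beta-\beta_i)\,\mathbb E[p_i\,a_i\cdot x].$$
For finite $\beta^*$ we have $M(\beta A)\le M(\beta^*A)\le S$, and for hard labels $M(\beta A)=0$. Thus $C(\beta A)\le B(\beta A)+S$. Apply Lemma 2(c) and (d). ∎

### A.5 Gradient Flow: Proof of Theorem 1

The flow is also the gradient flow of the smooth convex function $C$. Its rows sum to zero, because $\sum_i(p_i-q_i)=0$. Convexity and the monotonicity of $C(W(t))$ give, for every matrix $U$ and $t_1<t_2$,
$$\|W(t_2)-U\|^2+2(t_2-t_1)C(W(t_2))\le\|W(t_1)-U\|^2+2(t_2-t_1)C(U). \tag{8}$$

Fix $\varepsilon,\eta\in(0,1/2)$. For $t\in[\eta\tau,\tau]$ we have $\eta\beta(\tau)\le\beta(t)\le\beta(\tau)$. Lemmas 6 and 7 hold along every sequence of such times, and hence uniformly on this interval.

**Step 1: a first bound.** Apply (8) with $t_1=0$, $t_2=t$ and $U=V(t)$. By Lemmas 1(c) and 7, for large $n$,
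$$\mathbb E\|W(t)-V(t)\|^2+2t\,\mathbb EC(W(t))\le8t\ell(t). \tag{9}$$
In particular, $\mathbb E\|W(t)\|^2=O(t\ell(t))$. Let $\mathcal G$ be the event that the conclusion of Lemma 5 holds and $C(W(\eta\tau))\le\delta$. Since $\ell(\eta\tau)\to0$, we have $\mathbb P(\mathcal G)\to1$.

**Step 2: an affine lower bound.** On $\mathcal G$, Lemma 5 applies to $W(t)$ for all $t\in[\eta\tau,\tau]$. The arithmetic–geometric mean inequality gives
$$B+(1-\varepsilon)g\Psi\ge2(1-\varepsilon)\sqrt{g\kappa c_0^2}=2(1-\varepsilon)\ell.$$
Combine this with Lemma 6, and use $\dot V\cdot V=2\ell-\mathcal L+o(\ell)$ from Lemma 1(c). On $\mathcal G$ we obtain
$$C(W)+\dot V\cdot(W-V)\ge\mathcal L-2\varepsilon\ell-Z_t, \tag{10}$$
where $Z_t=gC(W)+\|E_t\|\|W\|+o(\ell)\ge0$. By Step 1, $\mathbb EZ_t=o(\ell(t))$.

**Step 3: the weights.** By convexity and (10), on $\mathcal G$,
$$\frac12\frac d{dt}\|W-V\|^2\le C(V)-C(W)-\dot V\cdot(W-V)\le C(V)-\mathcal L+2\varepsilon\ell+Z_t.$$
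Lemma 7 and $C\ge0$ give $\mathbb E[\mathbf 1_{\mathcal G}(C(V)-\mathcal L)]\le o(\ell)$. Integrate from $\eta\tau$ to $\tau$, using (9) at the initial time and Lemma 1(d):
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|W(\tau)-V(\tau)\|^2\big]\le(24\eta^{1/3}+12\varepsilon+o(1))\,\tau\ell(\tau).$$
Since $\eta$ and $\varepsilon$ are arbitrary, $\|W(\tau)-V(\tau)\|^2\ll\tau\ell(\tau)$. This is the second claim of the theorem.

**Step 4: the loss.** Lemma 1(c) gives $\|\dot V\|^2\le(1+o(1))\ell/\tau$. Thus (10) and Step 3 imply $C(W(\tau))\ge(1-o(1))\mathcal L(\tau)$ in probability.

For the upper bound, put $t_1=(1-\eta)\tau$. The bound on $\dot V$ gives $\|V(\tau)-V(t_1)\|\le3\eta\sqrt{\tau\ell(\tau)}$. Step 3 also applies at $t_1$. Hence (8), with $t_2=\tau$ and $U=V(\tau)$, yields
$$C(W(\tau))\le C(V(\tau))+(5\eta+o(1))\ell(\tau).$$
Here $\eta$ is arbitrary. The nonnegative variable $C(V(\tau))/\mathcal L(\tau)$ is therefore at least $1-o(1)$ in probability. By Lemma 7 its mean is at most $1+o(1)$, so it tends to one. Consequently $C(W(\tau))\sim\mathcal L(\tau)$. Finally $L=C-S$, and $S\ll\ell(\tau)$ by Lemma 2(d). ∎

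## Appendix B: Time Exponents

### B.1 Proof of Theorem 2

Put $b_n(\lambda)=\beta(\lambda\tau)/\beta(\tau)$. This function is nondecreasing, $b_n(\lambda)/\lambda$ is nonincreasing, and $b_n(1)=1$. Every subsequence therefore has a further subsequence on which $b_n\to b>0$ locally uniformly on $(0,\infty)$ and, by (4),
$$\frac{\tau\dot\Sigma(\tau)}{\Sigma(\tau)}=\frac\kappa{\beta^2J(\phi)}\to c\in[1/3,1].$$
Since $J$ is monotone, the convergence in the hypothesis is locally uniform. As $\Sigma=c_0\tau J(\phi)$, we get
$$\frac{\Sigma(\lambda\tau)}{\Sigma(\tau)}\to G(\lambda)=\lambda^\theta b(\lambda)^{1-\theta}.$$
The integral form of (2) gives $G'=c/b^2$. Also $G(1)=1$, and $G(0+)=0$ by Lemma 1(a).

With $r=2/(1-\theta)$, the equation reads $G^rG'=c\lambda^{\theta r}$. Integrating gives $G=\lambda^c$ and
$$c=\frac{\theta r+1}{r+1}=\frac{1+\theta}{3-\theta}=1-2\alpha.$$
Hence $b(\lambda)=\lambda^\alpha$. These limits do not depend on the subsequence.

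For the loss, the following identity can be checked term by term:
$$\sum_if_i(\phi-f_i)_+=2\int_0^\phi J(u)\,du-\phi J(\phi).$$
By dominated convergence, it equals $\big(\frac\theta{2-\theta}+o(1)\big)\phi J(\phi)$. The second term of (3) is $c_0^2\tau$ times this sum. Using $\beta^2J(\phi)\to\kappa/(1-2\alpha)$ gives $\mathcal L\sim d_\theta c_2/\beta$.

The hypothesis also holds at time $\lambda\tau$, because $\phi(\lambda\tau)\asymp\phi(\tau)$. Theorem 1, applied at $\tau$ and $\lambda\tau$, completes the proof. ∎

### B.2 Proof of Theorem 3

Theorems 1 and 2 hold for every admissible deterministic sequence of lengths. By passing to almost surely convergent subsequences, they also apply to random lengths, independent of the directions, for which their hypotheses hold in probability. All estimates below are in that sense.

**The frequencies.** The length $R_i$ has density proportional to $R^{m-1}e^{-mR^2/2}$. Thus $X_i=\sqrt{2m}(R_i-1)$ has a log-concave density $\rho$ with $\rho(0)\to(2\pi)^{-1/2}$ and
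$$(\ln\rho)'(X)=-(1+o(1))X+o(1)\quad\text{uniformly on }I=[-2c_0,2c_0].$$
Each $X_i$ lies outside $I$ with probability $n^{-4+o(1)}$. So all of them lie in $I$ with probability tending to one, and Assumption T holds.

Put $\sigma=c_0^2/\sqrt{2m}=\sqrt{2\Lambda}$, so that $\sigma\ll c_0$, and define
$$\psi(X)=\ln Q\big(z_0/(1+X/\sqrt{2m})\big).$$
By Lemma 2(a) and (5), $f_i\sim e^{\psi(X_i)}$. Uniformly on $I$, we have $\psi'\sim\sigma$ and $e^\psi=n^{-1+o(1)}$.

The empirical distribution function of the $X_i$ is uniformly within $O(n^{-1/2})$ of the true one, in probability (Massart, 1990). Therefore, simultaneously for all monotone functions $G$ on $I$,
$$\sum_iG(X_i)=n\int_IG\rho+O(\sqrt n)\sup_I|G|. \tag{11}$$
Taking $G=e^\psi$ gives $n\int_Ie^\psi\rho\to1$. Completing the square in the upper and lower bounds on this integrand gives
$$\ln n+\psi(0)=-(1+o(1))\Lambda+O(1). \tag{12}$$

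**Part (a).** Put $\phi_1=(3\kappa/(nc_0^2\tau^2))^{1/3}$. For each $\varepsilon>0$, (12) and the arithmetic–geometric mean inequality imply
$$\ln(nf_i)\ge-(1+\varepsilon)\Lambda-O_\varepsilon(1+X_i^2).$$
Meanwhile $\ln(n\phi_1)=-\frac23\ln(c_0\tau/n)+O(1)$. Since $c_0\tau/n\to\infty$ and $\liminf s_n>3/2$, we have $\ln(n\phi_1)+(1+\varepsilon)\Lambda\to-\infty$ for small $\varepsilon$.

For each fixed $\lambda$, all but $o(n)$ classes therefore have $f_i>\lambda\phi_1$, so $J(\lambda\phi_1)\sim n\lambda\phi_1$. By (4), $\phi\asymp\phi_1$ and $\beta\asymp(c_0\tau/n)^{1/3}$. The assumptions on $\tau$ place this in the intermediate regime. Theorem 2 with $\theta=0$ gives $\beta^3\sim3c_2\tau/n$ and $L\sim c_2/\beta$, which is the stated formula.

Moreover, $\Sigma\sim n\beta$, so $\sum_i(\beta-\beta_i)^2\ll n\beta^2$. Since $\tau\mathcal L\asymp n\beta^2$, Theorem 1 gives alignment.

**Part (b).** Now $\sigma\to\infty$. For $\theta$ in a compact subset of $(0,1)$, put $\phi_\theta=e^{\psi(\theta\sigma)}$. Apply (11) to $G=\min\{\lambda\phi_\theta,e^\psi\}$ and substitute $X=\theta\sigma+v/\sigma$.

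We have $\psi(X)-\psi(\theta\sigma)=(1+o(1))v$. The ratio $\rho(X)/\rho(\theta\sigma)$ tends to $e^{-\theta v}$ locally, and by log-concavity it is at most $e^{-(\theta+o(1))v}$ everywhere. Dominated convergence gives, uniformly in $\theta$,
$$J(\lambda\phi_\theta)\sim\frac{n\phi_\theta\rho(\theta\sigma)}\sigma\int_{\mathbb R}\min\{\lambda,e^v\}e^{-\theta v}\,dv=\frac{n\phi_\theta\rho(\theta\sigma)}\sigma\cdot\frac{\lambda^{1-\theta}}{\theta(1-\theta)}. \tag{13}$$
The error in (11) is of lower order because $\rho(\theta\sigma)/\sigma=n^{-o(1)}$.

By (12) and (13),
$$\ln(n\phi_\theta)=(2\theta-1+o(1))\Lambda,\qquad \ln J(\phi_\theta)=-((1-\theta)^2+o(1))\Lambda.$$
With $s=\lim s_n$, this gives
$$\ln\big((c_0\tau)^2\phi_\theta^2J(\phi_\theta)\big)=\big(2s+2(2\theta-1)-(1-\theta)^2+o(1)\big)\Lambda.$$
The coefficient of $\Lambda$ is strictly increasing in $\theta$ and vanishes at $\theta=1-\nu$. Hence (4) forces $\phi=\phi_{\theta_n}$ with $\theta_n\to1-\nu$, and $\ln\beta=(\nu^2/2+o(1))\Lambda$. The hypotheses of (b) now give $c_0\ll\beta\ll\beta^*$. Theorem 2 applies by (13), and proves both statements about the loss.

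The number of classes with $f_i\ge\phi$ is at least $(J(2\phi)-J(\phi))/\phi$, which is of order $J(\phi)/\phi=\Sigma/\beta$. Thus $\|V\|^2\asymp\beta\Sigma\asymp\tau\mathcal L$, and Theorem 1 gives $\|W-V\|\ll\|V\|$. Finally,
$$\frac{(V\cdot A)^2}{\|V\|^2\|A\|^2}\asymp\frac\Sigma{n\beta}=\frac{J(\phi)}{n\phi}=e^{-((1-\nu)^2+o(1))\Lambda}\to0.\qquad∎$$

### B.3 Proof of Theorem 4

Let $f_k^0$ be proportional to $(k+k_0)^{-\gamma}$, with sum one. Then
$$f_k^0\sim(\gamma-1)k_0^{\gamma-1}(k+k_0)^{-\gamma}=n^{-1+o(1)}$$
uniformly in $k$. Define $R_k$ by $Q(c_0/R_k)=f_k^0$. By (5), $\max_k|R_k-1|\to0$. For these lengths $z_0=c_0$, so Lemma 2(a) gives $f_k\sim f_k^0$.

For any teacher with these frequencies and $f_n\ll u\ll f_1$, comparison with an integral gives
$$J(u)\sim\gamma\Big(\frac{k_0u}{\gamma-1}\Big)^{1-1/\gamma}.$$
Put $\phi_1=(c_0\tau/k_0)^\alpha/(c_0\tau)$. The assumed time window implies $f_n\ll\phi_1\ll f_1$. The formula for $J$ then gives $(c_0\tau)^2\phi_1^2J(\phi_1)\asymp1$. By (4), $\phi\asymp\phi_1$, so $\beta\asymp(c_0\tau/k_0)^\alpha$ lies in the intermediate regime.

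Theorem 2 applies with $\theta=1/\gamma$. Solving $\beta^2J(\phi)\sim\kappa/(1-2\alpha)$ gives
$$\beta\sim\Big(\frac\kappa{\gamma(1-2\alpha)}\Big)^{(1-\alpha)/2}\Big(\frac{(\gamma-1)c_0\tau}{k_0}\Big)^\alpha.$$
Substituting into $L\sim d_{1/\gamma}c_2/\beta$ proves the theorem. ∎
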